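\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\LL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\setlist[enumerate]{label=\roman*)}

\title{A Globalized Semismooth Newton Method for Fixed-point Equations and Quasi-variational Inequalities without Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alphonse, Christof, Hinterm\"uller, and Papadopoulos gave a globally and $q$-superlinearly convergent semismooth Newton method for contractive fixed-point equations in Banach spaces. We construct such a method for a class of equations that contains theirs and that also contains obstacle-type quasi-variational inequalities with increasing obstacle maps of arbitrarily large Lipschitz constant. Whenever such an inequality is solvable, the method converges to its largest solution from every initial guess. The convergence is $q$-superlinear, at bounded average cost per iteration, if this solution satisfies a one-sided error bound. The solution need not be isolated, and neither convexity nor invertibility of the Newton derivatives is assumed. We show that the error bound holds for almost every shift of the data, and that no deterministic method converges superlinearly for all data. For a class of thermoforming problems, there are no exceptional shifts, however strong the coupling is.
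\end{abstract}

\section{Introduction}

We study the fast solution of equations
\begin{equation}\tag{F}\label{F}
\bar x\in X,\qquad \bar x=H(\bar x),
\end{equation}
where $H$ is a Newton differentiable self-map of a real Banach space $X$ that need not be contractive, not even locally. Our model problem is the obstacle-type quasi-variational inequality (QVI)
\begin{equation}\tag{Q}\label{Q}
\begin{gathered}
u\in K(\Phi(u)),\qquad \langle-\Delta u-f,v-u\rangle\ge0\quad\forall v\in K(\Phi(u)),\\
K(\phi):=\{v\in H_0^1(\Omega)\mid v\le\phi+\Phi_0\text{ a.e.\ in }\Omega\}.
\end{gathered}
\end{equation}
If $S(\phi)$ denotes the solution of the obstacle problem on $K(\phi)$, then \eqref{Q} is \eqref{F} with $H=S\circ\Phi$.

Alphonse, Christof, Hinterm\"uller, and Papadopoulos \cite[Theorem 2.4]{ACHP} proved that a combination of Newton steps and fixed-point steps converges globally and $q$-superlinearly if the Lipschitz constant of $H$ and the norms of its Newton derivatives are at most $\gamma<1$. Using the Newton differentiability of $S$ from \cite{CW2}, they deduced the same for \eqref{Q} when $\Phi$ is a contraction, globally or on a given ball \cite[Theorem 3.7]{ACHP}. As far as we know, this is still the strongest global superlinear convergence result for \eqref{Q} in function space. It requires the obstacle to react only weakly to the solution. For a strongly coupled example, the globalized method was observed to stagnate \cite[\S4.2]{ACHP}.

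In applications such as thermoforming \cite{AHR}, the map $\Phi$ is increasing. The QVI then has extremal solutions, which can be approximated by monotone iteration or by penalization \cite{AHR2,AHRW}. Their Lipschitz stability has been proved under local smallness \cite{AHRW} and under concavity-type conditions \cite{CW1}. The usual routes to global superlinear convergence are not available here. Monotone Newton methods rely on convexity \cite[\S13.3]{OR}, \cite{EKL}, the method of \cite{TP} needs a nonexpansive map, and the globalizations in \cite{ADS,W} need an underlying minimization problem.

The purpose of this paper is to show that order preservation can replace contractivity. We keep the iterates near the solutions of the shifted equations $x=H(x)+se$, where $e\ge0$ is fixed and $s\searrow0$. At such points, Newton differentiability gives $(\Id-G_H(x))v\approx e$ for the vector $v=(x-\bar x)/s\ge0$. As in the semipositivity test for M-matrices \cite[Chapter 6]{BP}, this forces $\Id-G_H(x)$ to be uniformly invertible as long as $v$ stays bounded, even if it is singular at other points near $\bar x$. The algorithm has the predictor--corrector form of continuation methods \cite{AG}. Our contraction estimate is modeled on the use of order-unit norms and Thompson's metric in nonlinear Perron--Frobenius theory; see in particular \cite{AGN}, where geometric convergence of fixed-point iterations is derived from properties of the semidifferential.

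\subsection{Main results}

\begin{itemize}
\item Theorem \ref{th:main} establishes the global and $q$-superlinear convergence of Algorithm \ref{alg} in an ordered Banach space. For the trivial order, its hypotheses reduce to the contraction conditions of \cite[Theorem 2.4]{ACHP}; see Corollary \ref{cor:contr}.
\item Theorem \ref{th:QVI} replaces the smallness conditions of \cite[Theorem 3.7]{ACHP} by monotonicity. The largest solution of \eqref{Q} is always found. The rate is $q$-superlinear under a one-sided error bound, which holds for almost every shift of the data. Smallest solutions are covered as well.
\item Corollary \ref{cor:thermo} treats thermoforming with arbitrarily strong coupling, including the example for which the globalized method of \cite{ACHP} stagnates.
\item Proposition \ref{prop:lower} shows that exceptional data cannot be avoided by any deterministic method.
\end{itemize}

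Our algorithm differs from that of \cite{ACHP}. In the noncontractive case, one of its parameters has to lie below a threshold, which for \eqref{Q} is determined by a Lipschitz bound for $\Phi$. We do not treat obstacle maps that are neither contractive nor increasing, and we report no numerical experiments.

\subsection{Notation and basic concepts}

The norm of $X$ is $\|\cdot\|$. A sequence $x_i\to\bar x$ converges $q$-superlinearly if $\|x_{i+1}-\bar x\|\le o(1)\|x_i-\bar x\|$. A map $F\colon X\to Y$ is \emph{Newton differentiable} with derivative $G_F\colon X\to\LL(X,Y)$ if, for every $x$,
\[
\|F(x+h)-F(x)-G_F(x+h)h\|_Y=o(\|h\|)\qquad\text{as }h\to0 .
\]
An \emph{increment} of $F$ on $U\subset X$ is a pair of the form $(x-y,F(x)-F(y))$ with $x,y\in U$, or of the form $(h,G_F(x)h)$ with $x\in U$, $h\in X$. The negative of an increment is an increment. We set $R:=\Id-H$ and $G_R:=\Id-G_H$.

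Given a closed convex cone $X_+\subset X$, we write $x\le y$ if $y-x\in X_+$. A map is \emph{increasing} if it preserves this relation. We use the canonical half-norm \cite{ACK} and the associated seminorm,
\[
N(h):=\inf\{\|w\|\mid w\ge h\},\qquad [h]:=\max(N(h),N(-h)).
\]
The function $N$ is sublinear and increasing, and $0\le N\le\|\cdot\|$. If $X_+=\{0\}$, then $N=\|\cdot\|$.

\section{A semismooth Newton method for ordered fixed-point problems}

\subsection{Setting and algorithm}

\begin{assumption}[Ordered setting]\label{ass}\hfill
\begin{enumerate}
\item $X$ is a real Banach space, $X_+\subset X$ is a closed convex cone, and $e\in X_+$;
\item $H\colon X\to X$ is Newton differentiable, and $\bar x=H(\bar x)$;
\item there are an open ball $U$ centered at $\bar x$ and constants $\gamma\in[0,1)$, $C>0$ such that every increment $(h,k)$ of $H$ on $U$ satisfies
\begin{align}
N\big(k-CN(h)e\big)&\le\gamma N(h),\label{A1}\\
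\|k\|&\le\gamma\|h\|+C[h].\label{A2}
\end{align}
\end{enumerate}
\end{assumption}

The constant $C$ may be arbitrarily large. Condition \eqref{A1} asks for smallness only of that part of an increment which is not dominated by a multiple of $e$. Condition \eqref{A2} is an inequality of Doeblin--Fortet type. For \eqref{Q}, both will follow from monotonicity and compactness.

\begin{definition}[Stability from above]
The solution $\bar x$ is \emph{stable from above} if there is $\kappa>0$ such that, for all sufficiently small $s>0$, some $x(s)\in X$ satisfies
\begin{equation}\label{stab}
R(x(s))=se,\qquad x(s)\ge\bar x,\qquad\|x(s)-\bar x\|\le\kappa s .
\end{equation}
\end{definition}

The algorithm uses a safeguard sequence $\{y_i\}$, typically $y_{i+1}=H(y_i)$, which is computed alongside the iterates and selects the solution to be found.

\begin{algo}[Globalized inexact semismooth Newton method with shifts]\label{alg}
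\hfill\par\noindent
\textbf{Input:} $x_0\in X$, $s_0>0$, $\eta>0$, $\{y_i\}\subset X$, and $\{\rho_i\}\subset[0,\infty)$ with $\rho_i\to0$.

\noindent Set $\sigma_i:=\|R(y_i)\|^{1/2}+2^{-i}$, $m:=1$, and $\theta_{-1}:=1$. For $i=0,1,2,\dots$, carry out (S1)--(S3). As soon as one of these steps fails, carry out (S4) instead.
\begin{enumerate}[label=(S\arabic*),leftmargin=1.2cm]
\item \emph{Newton direction.} Compute $z_i$ with $\|R(x_i)+G_R(x_i)z_i\|\le\rho_i\|R(x_i)\|$. (The linear solver may report failure if $G_R(x_i)$ is not invertible.) Check that
\begin{equation}\label{T1}
\|R(x_i)-s_ie\|\le\eta s_i,\qquad N(z_i)\le\eta s_i,\qquad\|z_i\|\le ms_i .
\end{equation}
\item \emph{Line search.} Starting from $\theta=\theta_{i-1}/2$ and doubling $\theta$ after each rejection, let $\theta_i$ be the first $\theta\le1/2$ with
\begin{equation}\label{T2}
\|R(x_i+z_i)\|+\|R(x_i+(1-\theta)z_i)-\theta s_ie\|\le\eta\theta^2s_i .
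\end{equation}
\item \emph{Correction.} Set $s_{i+1}:=\theta_is_i$ and $x_{i+1}:=H(x_i+(1-\theta_i)z_i)+s_{i+1}e$. Check that
\begin{equation}\label{T3}
\|x_{i+1}-y_i\|\le\sqrt{s_{i+1}}+\sigma_i .
\end{equation}
\item \emph{Restart.} Set $m:=m+1$, $\theta_i:=1$, and $s_{i+1}:=\sigma_i$. Obtain $x_{i+1}$ from $y_i$ by applying $x\mapsto H(x)+\sigma_ie$ exactly $m$ times. If the result violates \eqref{T3}, set $x_{i+1}:=y_i$.
\end{enumerate}
\end{algo}

Three comments on the design:
\begin{itemize}
\item\textbf{Damping.} A full Newton step may land where $G_R$ is singular. The damped step nearly preserves the direction of the error, and the correction keeps the small changes of this direction from accumulating.
\item\textbf{The tests.} Condition \eqref{T1} certifies that $G_R(x_i)$ has a bounded inverse. Condition \eqref{T2} certifies that the damped point lies, approximately, above $\bar x$. Condition \eqref{T3} prevents convergence to another solution.
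\item\textbf{Required information.} Neither $\kappa$ nor the size of the remainder in the Newton differentiability of $H$ has to be known.
\end{itemize}

\subsection{Global $q$-superlinear convergence}

\begin{theorem}[Global $q$-superlinear convergence of Algorithm \ref{alg}]\label{th:main}
Let Assumption \ref{ass} hold, let $y_i\to\bar x$, and let $x_0\in X$ and $s_0>0$ be arbitrary.
\begin{enumerate}
\item The iterates satisfy $x_i\to\bar x$.
\item Suppose that $\bar x$ is stable from above, that $\eta\le(1-\gamma)/(8C)$, and that either $y_i\ge\bar x$ for all $i$ or $\|y_i-\bar x\|=O(\|R(y_i)\|)$. Then only finitely many restarts occur, $\theta_i\to0$, and
\[
x_i\to\bar x\ \text{ $q$-superlinearly},\qquad R(x_i)\to0\ \text{ $q$-superlinearly}.
\]
For every $n$, the first $n$ iterations after the last restart require $n$ linear solves, $n$ evaluations of $N$, and at most $4n$ evaluations of $H$, in addition to the work for $\{y_i\}$ and $\{\sigma_i\}$.
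\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{app:B}, after the preparations in Appendix \ref{app:A}. The contractive case is obtained from the trivial cone.

\begin{corollary}[Contractive equations]\label{cor:contr}
Let $H\colon X\to X$ be Newton differentiable and $\gamma$-Lipschitz, with $\sup_x\|G_H(x)\|\le\gamma<1$. Take $X_+=\{0\}$, $e=0$, and $y_{i+1}=H(y_i)$. Then the conclusions of Theorem \ref{th:main} hold for all $x_0,y_0\in X$ and all $s_0,\eta>0$.
\end{corollary}

\begin{proof}
By Banach's theorem, $y_i\to\bar x$ and $\|y_i-\bar x\|\le\|R(y_i)\|/(1-\gamma)$. Since $N=\|\cdot\|$, both \eqref{A1} and \eqref{A2} hold for every $C>0$. Condition \eqref{stab} holds with $x(s)=\bar x$.
\end{proof}

\section{Obstacle-type QVIs with increasing obstacle maps}

From now on, up to the appendices, $X=H_0^1(\Omega)$ with $\|v\|=\|\nabla v\|_{L^2}$, and $X_+$ is the cone of nonnegative functions. An evaluation of $N$ then amounts to one obstacle problem.

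\subsection{Convergence to extremal solutions}

\begin{assumption}[QVI setting]\label{assQ}\hfill
\begin{enumerate}
\item $\Omega\subset\R^d$ is nonempty, open, and bounded, $\max(1,2d/(d+2))<p\le\infty$, and $f\in L^p(\Omega)$. The space $Y_p:=\{v\in X\mid\Delta v\in L^p(\Omega)\}$ has the norm $\|v\|+\|\Delta v\|_{L^p}$.
\item $\Phi_0\colon\Omega\to(-\infty,\infty]$ is Borel measurable and quasi-lower semicontinuous, $K(0)\ne\emptyset$, and for $v\in X$ the inequality $v\le\Phi_0$ holds a.e.\ if and only if it holds quasi-everywhere.
\item $\Phi\colon X\to Y_p$ is locally Lipschitz and Newton differentiable, with locally bounded derivative $G_\Phi\colon X\to\LL(X,Y_p)$.
\item $\Phi$ and all operators $G_\Phi(u)$ are increasing.
\item $e\in Y_p$ satisfies $-\Delta e\ge0$ and is bounded below by a positive constant on each compact subset of $\Omega$.
\end{enumerate}
\end{assumption}

Apart from the local bound on $G_\Phi$, points i)--iii) are also assumed in \cite[Theorem 3.7]{ACHP}. Point v) is no restriction, since $e=(-\Delta)^{-1}1$ is always admissible. We write $u_f:=(-\Delta)^{-1}f$, so that $S(\phi)$ is the projection of $u_f$ onto $K(\phi)$.

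We use the following facts from \cite[Lemmas 3.2, 3.5, 3.6, and A.1]{ACHP}. The map $S$ is $1$-Lipschitz on $X$ and Newton differentiable from $Y_p$ to $X$. Its derivative $G_S(\phi)$ is the orthogonal projection onto $W(\phi)^\perp$, where $W(\phi)$ consists of the elements of $X$ that vanish quasi-everywhere on $\{S(\phi)=\phi+\Phi_0\}$. The map $H:=S\circ\Phi$ is Newton differentiable on $X$ with $G_H(u)=G_S(\Phi(u))G_\Phi(u)$.

\begin{lemma}[Order properties of $S$]\label{lem:S}
Let Assumption \ref{assQ} hold. Then $S$ is increasing and concave, and $S\le u_f$. If $(\zeta,k)$ has the form $(\phi_1-\phi_2,S(\phi_1)-S(\phi_2))$ or $(\zeta,G_S(\phi)\zeta)$, then
\begin{equation}\label{Sinc}
\|k\|\le\|\zeta\|,\qquad N(k-\lambda e)\le N(\zeta-\lambda e)\quad\forall\lambda\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Recall that $u=S(\phi)$ is the largest $v\in K(\phi)$ with $-\Delta v\le f$. Indeed, testing with $u-w$, $w\ge0$, gives $-\Delta u\le f$, and testing with $\max(u,v)$ gives $\|(v-u)^+\|^2\le0$. This characterization and the maximum principle yield the first assertions. Applied to $v=S(\phi+\lambda e)-\lambda e$, it also yields
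\begin{equation}\label{Sshift}
S(\phi+\lambda e)\le S(\phi)+\lambda e\qquad\forall\lambda\ge0 .
\end{equation}
The bound $\|k\|\le\|\zeta\|$ is among the facts quoted above. Now let $w\ge\zeta-\lambda e$. For the first type of pair, \eqref{Sshift} gives $k-\lambda e\le S(\phi_2+w)-S(\phi_2)$, and the right-hand side has norm at most $\|w\|$.

For the second type, put $P:=G_S(\phi)$ and $h:=\zeta-w\le\lambda e$. The function $v:=(Ph-\lambda e)^+$ satisfies $0\le v\le(Ph-h)^+$, and $Ph-h\in W(\phi)$. Hence $v\in W(\phi)$ and
\[
\|v\|^2=(Ph-\lambda e,v)_X=-\lambda\langle-\Delta e,v\rangle\le0 .
\]
Thus $k-\lambda e\le Pw$, where $\|Pw\|\le\|w\|$. In both cases, we take the infimum over $w$.
\end{proof}

\begin{lemma}[Verification of Assumption \ref{ass}]\label{lem:ver}
Let Assumption \ref{assQ} hold. Let $L>0$ bound the Lipschitz constant of $\Phi\colon X\to Y_p$ and the norm of $G_\Phi$ on a ball of radius $3r$. Then all increments of $H$ on the concentric ball $U$ of radius $r$ satisfy \eqref{A1} and \eqref{A2}, with $\gamma=1/2$ and $C=C(\Omega,p,e,L)$. Moreover, there is $C_0=C_0(\Omega,p,L)$ such that every increment $(h,\zeta)$ of $\Phi$ on $U$ satisfies
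\begin{equation}\label{Ehr}
\|\zeta\|\le\tfrac12\|h\|+C_0\|\zeta\|_{L^1}.
\end{equation}
\end{lemma}

\begin{proof}
Since $L^p(\Omega)$ embeds compactly into $H^{-1}(\Omega)$, the space $Y_p$ embeds compactly into $X$. Ehrling's lemma gives $\|\zeta\|\le\|\zeta\|_{Y_p}/(2L)+C_0\|\zeta\|_{L^1}$, which implies \eqref{Ehr}.

An increment $(h,k)$ of $H$ on $U$ is composed of an increment $(h,\zeta)$ of $\Phi$ and a pair $(\zeta,k)$ as in Lemma \ref{lem:S}. Choose $w\ge h$ with $\|w\|=N(h)$. If $\zeta=\Phi(y+h)-\Phi(y)$, put $\zeta':=\Phi(y+w)-\Phi(y)$; here $\|w\|\le\|h\|<2r$. If $\zeta=G_\Phi(x)h$, put $\zeta':=G_\Phi(x)w$. In both cases,
\begin{equation}\label{major}
\zeta\le\zeta',\qquad\|\zeta'\|_{Y_p}\le LN(h).
\end{equation}
The ball of radius $L$ in $Y_p$ is covered by finitely many $X$-balls of radius $1/2$ with centers in $C_c^\infty(\Omega)$. All centers are bounded above by $C_1e$ for some $C_1>0$. By scaling, $N(\zeta'-C_1N(h)e)\le N(h)/2$. Together with \eqref{major} and \eqref{Sinc}, this proves \eqref{A1} for all $C\ge C_1$.

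Applying \eqref{major} to $\pm(h,\zeta)$ bounds both $\zeta^+$ and $\zeta^-$, so that $\|\zeta\|_{L^1}\le c(\Omega)L[h]$. Now \eqref{A2} follows from \eqref{Sinc} and \eqref{Ehr}.
\end{proof}

The next lemma lets us run the classical monotone iteration without assuming that $\Phi$ is completely continuous.

\begin{lemma}[Monotone sequences]\label{lem:mon}
Let Assumption \ref{assQ} hold. Then
\begin{equation}\label{energy}
v\le u\quad\Longrightarrow\quad\|H(u)-u_f\|\le\|H(v)-u_f\| .
\end{equation}
Every bounded monotone sequence $\{u_n\}\subset X$ has a weak limit $u$, and $H(u_n)\to H(u)$ strongly.
\end{lemma}

\begin{proof}
The inclusion $K(\Phi(v))\subset K(\Phi(u))$ gives \eqref{energy}. The sequence converges weakly to its pointwise limit $u$. By Mazur's lemma, finite convex combinations of the $u_n$ approximate $u$ strongly. All $u_n$ with large $n$ lie between $u$ and any fixed such combination, so $[u_n-u]\to0$. Hence there are $v_n\le u_n\le w_n$ with $v_n,w_n\to u$ strongly. From $H(v_n)\le H(u_n)\le H(w_n)$ we get $H(u_n)\to H(u)$ in $L^2(\Omega)$. By \eqref{energy}, $\limsup\|H(u_n)-u_f\|\le\|H(u)-u_f\|$. The convergence is therefore weak in $X$, and then strong.
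\end{proof}

We embed \eqref{Q} into the family
\begin{equation}\tag{Q$_t$}\label{Qt}
u=H(u)+te,\qquad t\in\R .
\end{equation}
This is \eqref{Q} with $(f,\Phi_0)$ replaced by $(f-t\Delta e,\Phi_0+te)$. Let $J$ be the set of all $t$ for which \eqref{Qt} has a solution. We call $v$ a \emph{subsolution} of \eqref{Qt} if $v\le H(v)+te$.

\begin{theorem}[Convergence of Algorithm \ref{alg} for \eqref{Q}]\label{th:QVI}
Let Assumption \ref{assQ} hold. For $t\in J$, apply Algorithm \ref{alg} to the map $H+te$, with arbitrary $x_0$ and $s_0$ and with
\[
y_0:=u_f+te,\qquad y_{i+1}:=H(y_i)+te .
\]
\begin{enumerate}
\item If \eqref{Qt} has a subsolution, then $[t,\infty)\subset J$. For every $t\in J$, there is a largest solution $\bar u(t)$, and the iterates converge to it in $H_0^1(\Omega)$.
\item The solution $\bar u(t)$ is stable from above if and only if, for some $c>0$,
\begin{equation}\label{EB}
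\|u-\bar u(t)\|\le c\|u-H(u)-te\|\qquad\text{for all $u\ge\bar u(t)$ near $\bar u(t)$.}
\end{equation}
In this case, the conclusions of Theorem \ref{th:main}\,ii) hold for all $\eta\le\eta_0(\Omega,p,e,L)$, where $\eta_0>0$ and $L$ bounds the Lipschitz constant of $\Phi$ and the norm of $G_\Phi$ near $\bar u(t)$.
\item The solution $\bar u(t)$ is stable from above for almost every $t\in J$. If $\Phi$ is concave, this holds for every interior point of $J$.
\item Let $v$ be a subsolution for the parameter $t_0$, and let $t>t_0$. Replace $(X_+,e)$ by $(-X_+,-e)$ in the algorithm and in \eqref{stab}, and take $y_0:=v$. Then the iterates converge to the smallest solution of \eqref{Qt} above $v$. Point ii), with the order reversed, and the first assertion of iii) hold for this solution on $(t_0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
i) Let $v$ be any subsolution. Since $H\le u_f$, we have $v\le y_0$ and $y_1\le y_0$. By induction, $\{y_i\}$ decreases and $y_i\ge v$. It is bounded by \eqref{energy}. By Lemma \ref{lem:mon}, it converges strongly to a solution $\bar u(t)$, which dominates all subsolutions. A subsolution remains one if $t$ increases. Hence $[t,\infty)\subset J$, and $\bar u$ is increasing on $J$. The maps $H+te$ and $H$ have the same increments, so Lemma \ref{lem:ver} and Theorem \ref{th:main}\,i) give the convergence of the iterates.

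ii) Let $t_n\searrow t\in J$. The sequence $\{\bar u(t_n)\}$ decreases and is bounded by \eqref{energy}. By Lemma \ref{lem:mon}, it converges strongly to a solution of \eqref{Qt} above $\bar u(t)$. Thus
\begin{equation}\label{rc}
\bar u(t+s)\to\bar u(t)\qquad\text{as }s\searrow0 .
\end{equation}
Consequently, \eqref{EB} implies \eqref{stab} with $x(s)=\bar u(t+s)$. The converse is Lemma \ref{lem:key}\,iii). Since $y_i\ge\bar u(t)$, Theorem \ref{th:main}\,ii) applies with $\eta_0=1/(16C)$, where $C$ is from Lemma \ref{lem:ver}.

iii) We argue in the spirit of Struwe's monotonicity trick \cite{Str}. The real function $\alpha(t):=\int_\Omega\Phi(\bar u(t))\,\mathrm dx$ is increasing on $J$. Put $h:=\bar u(t+s)-\bar u(t)$ and $\zeta:=\Phi(\bar u(t+s))-\Phi(\bar u(t))\ge0$. For small $s>0$, \eqref{rc} and \eqref{Ehr} give
\begin{equation}\label{calm}
\|h\|\le s\|e\|+\|\zeta\|\le s\|e\|+\tfrac12\|h\|+C_0\|\zeta\|_{L^1}.
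\end{equation}
Here $\|\zeta\|_{L^1}=\alpha(t+s)-\alpha(t)$. So \eqref{stab} holds whenever the right difference quotients of $\alpha$ at $t$ stay bounded as $s\searrow0$. By Lebesgue's theorem, this is the case for almost every $t$.

If $\Phi$ is concave, so is $H$. A convex combination of $\bar u(t_1)$ and $\bar u(t_2)$ is then a subsolution for the corresponding combination of $t_1$ and $t_2$. Hence $\bar u$ and $\alpha$ are concave, and $\alpha$ is locally Lipschitz in the interior of $J$.

iv) Since the negative of an increment is an increment, \eqref{A1} and \eqref{A2} also hold for $(-X_+,-e)$. The sequence $\{y_i\}$ now increases and stays below every solution above $v$. By \eqref{energy} and Lemma \ref{lem:mon}, it converges strongly to the smallest such solution $\underline u(t)$, which is increasing in $t$. For $t_n\nearrow t$, the same lemma shows that $\underline u(t_n)$ converges strongly to a solution between $v$ and $\underline u(t)$, hence to $\underline u(t)$. The arguments for ii) and iii) now apply with $x(s)=\underline u(t-s)$ and left difference quotients.
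\end{proof}

The bound \eqref{EB} holds, even without the restriction $u\ge\bar u(t)$, if $H$ is a contraction near $\bar u(t)$. By Newton differentiability, it also holds if $G_R$ is uniformly invertible near $\bar u(t)$. Thus the regularity hypothesis of the \emph{local} result \cite[Theorem 2.1]{ACHP}, imposed at the largest solution, already gives \emph{global} $q$-superlinear convergence here.

\subsection{Thermoforming with strong coupling}

Let $\Omega$ be a bounded Lipschitz domain and $p=2$. As in \cite[\S3.2]{ACHP}, consider $\Phi(u):=\varphi T$, where
\begin{equation}\label{Tpde}
kT-\Delta T=g(\Psi_0+\psi T-u)\ \text{ in }\Omega,\qquad\partial_\nu T=0\ \text{ on }\partial\Omega .
\end{equation}
Here $k>0$, $\varphi\in C^2(\bar\Omega)$ vanishes on $\partial\Omega$, $0\le\psi\in L^\infty(\Omega)$, and $\Psi_0\in L^r(\Omega)$ for some $r>2$. The function $g\colon\R\to\R$ is nonincreasing, globally $L_g$-Lipschitz, and Newton differentiable, and $G_g$ is a Borel selection of its Clarke differential. By \cite[Theorem 3.9]{ACHP}, $\Phi\colon X\to Y_2$ is globally Lipschitz and Newton differentiable with $G_\Phi(u)h=\varphi\xi$, where
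\begin{equation}\label{xipde}
k\xi-\Delta\xi+a\psi\xi=ah,\qquad\partial_\nu\xi=0,\qquad a:=-G_g(\Psi_0+\psi T-u)\in[0,L_g].
\end{equation}

\begin{corollary}[Thermoforming]\label{cor:thermo}
Let $f$, $\Phi_0$, and $e$ be as in Assumption \ref{assQ}, and let $\varphi\ge0$.
\begin{enumerate}
\item Theorem \ref{th:QVI} applies for all $k$ and $L_g$, and $\eta_0$ is independent of $f$, $\Phi_0$, and $t$. If $g$ is bounded below, then $J=\R$.
\item If $-\Delta\varphi\ge0$ and $0<\varphi\le\psi$ in $\Omega$, and if $e:=\varphi$, then $\bar u(t)$ is stable from above for every $t\in J$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $\vartheta:=L_g\|\varphi\|_\infty/(k+L_g\|\varphi\|_\infty)<1$. Let $u_1\le u_2+\lambda\varphi$, where either $\lambda=0$, or $\lambda>0$ and $\varphi\le\psi$. Let $T_1,T_2$ be the solutions of \eqref{Tpde}, and set $w:=(T_1-T_2-\vartheta\lambda)^+$. On $\{w>0\}$,
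\[
(\psi T_1-u_1)-(\psi T_2-u_2)\ge-(1-\vartheta)\lambda\|\varphi\|_\infty .
\]
On this set, the difference of the right-hand sides in \eqref{Tpde} is therefore at most $L_g(1-\vartheta)\lambda\|\varphi\|_\infty=k\vartheta\lambda$. Testing with $w$ gives $\int_\Omega kw^2+|\nabla w|^2\,\mathrm dx\le0$. Hence
\begin{equation}\label{disc}
\Phi(u_1)\le\Phi(u_2)+\vartheta\lambda\varphi .
\end{equation}

i) The case $\lambda=0$ shows that $\Phi$ is increasing; cf.\ \cite[\S6]{AHR}. Testing \eqref{xipde} with $\xi^-$ shows that $\xi\ge0$ if $h\ge0$. Testing with $\xi$ and then using the equation bounds $\|\xi\|_{H^1}+\|\Delta\xi\|_{L^2}$ by a multiple of $\|h\|$, uniformly in $u$. So Assumption \ref{assQ} holds with a global constant $L$. If $g\ge kc$ for some $c\in\R$, then $T\ge c$ by the maximum principle, and $S(c\varphi)+te$ is a subsolution of \eqref{Qt}.

ii) Let $\bar u=\bar u(t)$, $s>0$, and $\lambda:=s/(1-\vartheta)$. By \eqref{disc} and \eqref{Sshift}, $H(\bar u+\lambda e)+(t+s)e\le\bar u+\lambda e$. The iterates of $H+(t+s)e$ starting at $\bar u$ thus increase and stay below $\bar u+\lambda e$. By Lemma \ref{lem:mon}, they converge to a fixed point $x(s)$ of this map. By \eqref{disc}, $\zeta:=\Phi(x(s))-\Phi(\bar u)$ satisfies $0\le\zeta\le\lambda e$. As $L$ is global, \eqref{calm} holds for $h=x(s)-\bar u$ and gives $\|h\|=O(s)$.
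\end{proof}

Tests 1 and 3 of \cite[\S4]{ACHP} have bounded $g$ and $\varphi=\psi$ equal to a positive multiple of the first Dirichlet eigenfunction. They are therefore covered by ii) for all parameter values. This includes configuration (II) of Test 1, where the constant that \cite{ACHP} requires to be below one equals $10^4(1+\pi^{-1})$.

\section{Two examples}

Let $\Omega=(0,1)$, $f=1$, $\Phi_0=0$, $e(x)=x(1-x)/2$, and $\ell(u):=12\int_0^1u\,\mathrm dx$, so that $\ell(e)=1$. For an increasing function $\chi\colon\R\to\R$, put $\Phi(u):=\chi(\ell(u))e$. The characterization of $S$ in the proof of Lemma \ref{lem:S} gives
\[
H(u)=\min\big(\chi(\ell(u)),1\big)e .
\]

\subsection{A stable solution that is not isolated}

For $\chi(r)=\min(r,r/2)$, the solutions of \eqref{Q} are the functions $re$ with $r\le0$. The largest one, $\bar u=0$, satisfies \eqref{stab} with $x(s)=2se$, so Theorem \ref{th:QVI}\,ii) applies. However, $H$ is not a contraction near $\bar u$ in any metric, and $G_R(re)e=0$ for all $r<0$. Stability from above is thus strictly weaker than both local contractivity and local invertibility of $G_R$.

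\subsection{Exceptional data cannot be avoided}

Consider any deterministic method that produces points $u_0,u_1,\ldots\in X$, where $u_n$ depends on $\Phi$ only through $\Phi(u_j)$ and $G_\Phi(u_j)$ for $j<n$. Trial points count as members of the sequence. The following is an adaptation of the classical adversary argument for bisection; cf.\ \cite{ST}.

\begin{proposition}[Lower bound]\label{prop:lower}
For every such method, there is an increasing $\chi\in C^1(\R)$ such that Assumption \ref{assQ} holds, \eqref{Q} has a unique solution $\bar u$, and $\|u_n-\bar u\|\ge5^{-n}/(10\|\ell\|)$ for all $n$.
\end{proposition}

\begin{proof}
Set $I_0:=[0,1]$. Given $I_n$ and $u_n$, let $I_{n+1}$ be the second or the fourth closed fifth of $I_n$, whichever is farther from $\ell(u_n)$. Its distance from $\ell(u_n)$ is at least $5^{-n}/10$. Choose $\chi_n\in C^1(\R)$ that equals $-10^{-n-2}$ to the left of $I_n$, zero on $I_{n+1}$, and $10^{-n-2}$ to the right of $I_n$, with $0\le\chi_n'\le2^{-n}/10$. Put $\chi(r):=r-\sum_n\chi_n(r)$.

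Near $\ell(u_n)$, each $\chi_j$ with $j>n$ is a constant that does not depend on later choices. Hence $u_{n+1}$ is determined at stage $n$, and the recursion is well defined. The function $\chi$ is $C^1$ with $4/5\le\chi'\le1$. Its only fixed point is the point $\bar r\in(0,1)$ common to all $I_n$, and $\chi(1)<1$. So $\bar u=\bar re$ is the only solution, and $|\ell(u_n-\bar u)|\ge5^{-n}/10$.
\end{proof}

\appendix
\section{Adapted norms and rescaled maps}\label{app:A}

In this appendix, Assumption \ref{ass} holds. We set $b:=1/C$ and $\beta:=(1+\gamma)/2$, and we fix $0<\eta\le(1-\gamma)b/8$, so that
\begin{equation}\label{eta}
\gamma b+4\eta\le\beta b .
\end{equation}
By \eqref{A2}, the Lipschitz constant of $H$ and the norm of $G_H$ on $U$ are at most $\gamma+C$. Every positive multiple $(h,k)$ of an increment on $U$ satisfies \eqref{A2} and, by \eqref{A1} and $e\ge0$,
\begin{equation}\label{imp}
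N(h)\le\lambda b\quad\Longrightarrow\quad N(k-\lambda e)\le\gamma\lambda b .
\end{equation}
For $M>0$, let $V_M:=\{v\in X\mid\|v\|\le M,\ N(-v)\le\eta\}$, and define the constants
\[
q_0:=\frac{M+\beta b}{M+b},\qquad q:=\frac{1+q_0}2,\qquad\varepsilon:=\frac{(1-q_0)b}{2(M+b)},\qquad A:=\frac{2/b+\varepsilon}{\varepsilon(1-q)} .
\]
Note that $\gamma<q_0<q<1$. For $v\in V_M$, put
\begin{gather*}
N_v(h):=\inf\{\lambda\ge0\mid N(h-\lambda v)\le\lambda b\},\\
[h]_v:=\max(N_v(h),N_v(-h)),\qquad\|h\|_v:=[h]_v+\varepsilon\|h\| .
\end{gather*}

\begin{lemma}[Adapted norms]\label{lem:norm}
Let $v,v'\in V_M$ and $\lambda\ge0$.
\begin{enumerate}
\item $N_v(h)\le\lambda$ holds if and only if $N(h-\lambda v)\le\lambda b$. The function $N_v$ is sublinear, and $N/(M+b)\le N_v\le2N/b$. In particular, $\|\cdot\|_v$ is a norm with $\varepsilon\|h\|\le\|h\|_v\le(2/b+\varepsilon)\|h\|$.
\item If $N(k-\lambda v)\le\beta\lambda b$, then $N_v(k)\le q_0\lambda$.
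\item If $(h,k)$ satisfies \eqref{A2} and $[k]_v\le q_0[h]_v$, then $\|k\|_v\le q\|h\|_v$.
\item $\|h\|_{v'}\le(1+2\|v-v'\|/b)\|h\|_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) The function $\lambda\mapsto N(h-\lambda v)-\lambda b$ is continuous, equals $N(h)$ at zero, and has difference quotients at most $\eta-b\le-b/2$. This gives the equivalence and the upper bound. Sublinearity is inherited from $N$. The lower bound follows from $N(h)\le N(h-\lambda v)+\lambda M$.

ii) We have $N(k-q_0\lambda v)\le\beta\lambda b+(1-q_0)\lambda M=q_0\lambda b$.

iii) By i), $\|k\|_v\le\big(q_0+\varepsilon(M+b)/b\big)[h]_v+\gamma\varepsilon\|h\|\le q\|h\|_v$.

iv) For $\lambda=N_v(h)$, point i) gives $N_{v'}(h+\lambda(v'-v))\le\lambda$. Hence $N_{v'}(h)\le\lambda+2\lambda\|v-v'\|/b$. The same holds for $-h$.
\end{proof}

\begin{lemma}[Invertibility]\label{lem:inv}
If $x\in U$ and $v\in V_M$ satisfy $\|G_R(x)v-e\|\le2\eta$, then $G_R(x)$ is invertible and $\|G_R(x)^{-1}\|\le A$.
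\end{lemma}

\begin{proof}
Let $G:=G_H(x)$, $h\in X$, and $\lambda:=N_v(h)$. By \eqref{imp}, $N(Gh-\lambda(Gv+e))\le\gamma\lambda b$. Since $\|Gv+e-v\|\le2\eta$, \eqref{eta} gives $N(Gh-\lambda v)\le\beta\lambda b$. Lemma \ref{lem:norm}\,ii), applied for $\pm h$, and iii) yield $\|Gh\|_v\le q\|h\|_v$. The claim follows from the Neumann series.
\end{proof}

For $s>0$, we define the rescaled maps
\[
H_s(a):=\frac{H(\bar x+sa)-\bar x}{s},\qquad F_s(a):=H_s(a)+e .
\]
Then $R(\bar x+sa)-se=s(a-F_s(a))$. We also set
\[
\omega(r):=\sup_{0<\|h\|\le r}\frac{\|H(\bar x+h)-\bar x-G_H(\bar x+h)h\|}{\|h\|},\qquad\omega(0):=0,
\]
so that $\omega(r)\to0$ as $r\to0$. Although $H$ need not be directionally differentiable, $H_s$ is almost positively homogeneous.

\begin{lemma}[Approximate homogeneity]\label{lem:hom}
Let $\lambda\ge0$, $\Lambda:=\max(1,\lambda)$, and $\bar x+\Lambda sa\in U$. Then
\[
\|H_s(\lambda a)-\lambda H_s(a)\|\le\Lambda|\lambda-1|\,\omega(\Lambda s\|a\|)\,\|a\| .
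\]
\end{lemma}

\begin{proof}
We may assume $\lambda>0$. Put $c:=\omega(\Lambda s\|a\|)\|a\|$. For $x^*\in X^*$ of norm one, let
\[
\phi(t):=\langle x^*,H(\bar x+ta)-\bar x\rangle,\qquad\phi_1(t):=\langle x^*,G_H(\bar x+ta)a\rangle .
\]
On $[0,\Lambda s]$, the function $\phi$ is Lipschitz and $|\phi(\tau)-\tau\phi_1(\tau)|\le c\tau$. If $\phi$ is differentiable at $t$, then Newton differentiability at $\bar x+ta$ gives $\phi_1(\tau)\to\phi'(t)$ as $\tau\nearrow t$. Hence $|(\phi(t)/t)'|\le c/t$ almost everywhere. Integrating between $s$ and $\lambda s$, we get $|\phi(\lambda s)-\lambda\phi(s)|\le cs\lambda|\ln\lambda|\le cs\Lambda|\lambda-1|$. Now take the supremum over $x^*$.
\end{proof}

Let $D_M:=\{a\in X\mid\|a\|\le M,\ N(-a)\le b\}$. If $\bar x$ is stable from above, we put $v(s):=(x(s)-\bar x)/s$. Then $v(s)\ge0$, $v(s)\in V_\kappa$, and $F_s(v(s))=v(s)$. From now on, the norms $\|\cdot\|_{v(s)}$ and the constants $q,\varepsilon,A$ are those that belong to $V_\kappa$.

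\begin{lemma}[Contraction towards the shifted solutions]\label{lem:key}
Let $\bar x$ be stable from above.
\begin{enumerate}
\item For every $M>0$, the following holds for all sufficiently small $s$ and all $a\in D_M$:
\begin{gather}
\|F_s(a)-v(s)\|_{v(s)}\le q\|a-v(s)\|_{v(s)},\qquad N(-F_s(a))\le b,\label{contr}\\
\|a-v(s)\|\le A\|a-F_s(a)\| .\label{apost}
\end{gather}
\item For fixed $\theta\in(0,1]$, we have $v(\theta s)-v(s)\to0$ as $s\to0$.
\item There is $c>0$ with $\|y-\bar x\|\le c\|R(y)\|$ for all $y\ge\bar x$ near $\bar x$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Put $v:=v(s)$, $h:=a-v$, and $k:=H_s(a)-H_s(v)=F_s(a)-v$. We have $[h]_v\le\lambda_0:=2(M+\kappa)/b$. For small $s$, all points used below correspond to points of $U$. Moreover, Lemma \ref{lem:hom} and $H_s(v)=v-e$ give, for small $s$,
\begin{equation}\label{ray}
\|H_s((1+\tau)v)+\tau e-H_s(v)-\tau v\|\le|\tau|\eta\qquad\forall\tau\in[-1,\lambda_0].
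\end{equation}

Let $\lambda:=N_v(h)$. Then $N(a-(1+\lambda)v)\le\lambda b$, so \eqref{imp} gives
\[
N\big(H_s(a)-H_s((1+\lambda)v)-\lambda e\big)\le\gamma\lambda b .
\]
By \eqref{ray} with $\tau=\lambda$ and \eqref{eta}, we obtain $N(k-\lambda v)\le\beta\lambda b$.

Now let $\lambda:=N_v(-h)$. Since $N(-h-v)=N(-a)\le b$, we have $\lambda\le1$. From $N((1-\lambda)v-a)\le\lambda b$ we get
\[
N\big(H_s((1-\lambda)v)-H_s(a)-\lambda e\big)\le\gamma\lambda b .
\]
By \eqref{ray} with $\tau=-\lambda$, this gives $N(-k-\lambda v)\le\beta\lambda b$.

Lemma \ref{lem:norm}\,ii) and iii) now yield the first estimate in \eqref{contr}. The second is \eqref{imp} for $(-a,-H_s(a))$ and $\lambda=1$. Finally, $(1-q)\|a-v\|_v\le\|a-F_s(a)\|_v$, which implies \eqref{apost}.

ii) By \eqref{apost} and Lemma \ref{lem:hom},
\[
\|v(s)-v(\theta s)\|\le A\|v(s)-F_{\theta s}(v(s))\|=A\|H_s(v(s))-\theta^{-1}H_s(\theta v(s))\|\to0 .
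\]

iii) Let $y\ne\bar x$, $M:=\kappa+A\|e\|+1$, $s:=\|y-\bar x\|/M$, and $a:=(y-\bar x)/s\in D_M$. By \eqref{apost}, $M-\kappa\le A\|R(y)\|/s+A\|e\|$. That is, $\|y-\bar x\|\le MA\|R(y)\|$.
\end{proof}

The last lemma shows that the line search only accepts points to which Lemma \ref{lem:key} applies. No bound on $\|z-\bar x\|/s$ is assumed in it.

\begin{lemma}[Certificate for the line search]\label{lem:cert}
For every $M>0$, there are $M',r>0$ with the following property. If $0<s\le r$, $\|z-\bar x\|\le r$, $v\in V_M$, and
\[
\|R(z)\|\le\eta s,\qquad\|R(z+sv)-se\|\le\eta s,
\]
then $a:=(z+sv-\bar x)/s$ belongs to $D_{M'}$.
\end{lemma}

\begin{proof}
Set $c:=(\eta+C(M+b))/(1-\gamma)$. Choose $r$ such that $2c\,\omega(2r)\le\eta$ and $(M+2)r$ is smaller than the radius of $U$. Put $u:=(z-\bar x)/s$ and $t:=[u]_v$. Then
\[
a=u+v,\qquad\|u-H_s(u)\|\le\eta,\qquad\|a-F_s(a)\|\le\eta .
\]
By \eqref{A2} and Lemma \ref{lem:norm}\,i), $\|u\|\le\eta+\gamma\|u\|+C(M+b)t$. So $\|u\|\le c\max(1,t)$.

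Suppose that $t>1$. Choose $\tau\in\{1/t,-1/t\}$ with $N_v(\tau u)=1$. Then $N((1+\tau)u-a)=N(\tau u-v)\le b$, and \eqref{imp} gives
\[
N\big(H_s((1+\tau)u)-F_s(a)\big)\le\gamma b .
\]
By Lemma \ref{lem:hom},
\[
\|H_s((1+\tau)u)-(1+\tau)u\|\le2|\tau|\omega(2r)\|u\|+2\eta\le3\eta .
\]
Thus $N(\tau u-v)\le\gamma b+4\eta\le\beta b$. Lemma \ref{lem:norm}\,ii) gives $N_v(\tau u)<1$, a contradiction. Hence $t\le1$, so that $N(-a)=N(-u-v)\le b$ and $\|a\|\le c+M=:M'$.
\end{proof}

\section{Convergence of the algorithm}\label{app:B}

\begin{proof}[Proof of Theorem \ref{th:main}]
Since $H$ is continuous at $\bar x$, we have $\sigma_i\to0$. From $s_{i+1}\le\max(s_i/2,\sigma_i)$ we get $s_i\to0$. Every iterate $x_{i+1}$ satisfies \eqref{T3}, which proves i).

We turn to ii). By the hypothesis on $\{y_i\}$ and Lemma \ref{lem:key}\,iii),
\begin{equation}\label{ysmall}
\|y_i-\bar x\|=O(\|R(y_i)\|)=o(\sigma_i).
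\end{equation}
For large $i$, define
\[
a_i:=(x_i-\bar x)/s_i,\qquad\mu_i:=\|a_i-v(s_i)\|_{v(s_i)},
\]
and put $w_i:=-z_i/s_i$ whenever $z_i$ has been computed. We have
\[
G_R(x_i)(x_i+z_i-\bar x)=\big(G_R(x_i)(x_i-\bar x)-R(x_i)\big)+\big(R(x_i)+G_R(x_i)z_i\big).
\]
Both terms on the right have norm $o(1)\|x_i-\bar x\|$. Along any subsequence on which the $G_R(x_i)$ have bounded inverses, it follows that
\begin{equation}\label{newton}
\|x_i+z_i-\bar x\|\le o(1)\|x_i-\bar x\|,\qquad\text{that is,}\qquad\|a_i-w_i\|\le o(1)\|a_i\| .
\end{equation}

\emph{Step 1: The tests are passed if $\mu_i$ is small.}
We claim that for each $\theta\in(0,1/2]$ there is $\delta(\theta)>0$ with the following property. For all large $i$ with $\mu_i\le\delta(\theta)$, we have $\|G_R(x_i)^{-1}\|\le A$, condition \eqref{T1} holds with $\kappa+1$ in place of $m$, and $\theta$ satisfies \eqref{T2}.

It suffices to verify these assertions eventually along any subsequence with $\mu_i\to0$. There, $a_i-v(s_i)\to0$. The Lipschitz continuity of $R$ gives $R(x_i)/s_i\to e$. Newton differentiability then gives $G_R(x_i)a_i\to e$, and so $G_R(x_i)v(s_i)\to e$. Lemma \ref{lem:inv} yields the bound on the inverse. By \eqref{newton}, $w_i-v(s_i)\to0$. As $v(s_i)\ge0$ and $\|v(s_i)\|\le\kappa$, this proves the assertion on \eqref{T1}. Further, $x_i+z_i-\bar x=o(s_i)$ and, by Lemma \ref{lem:key}\,ii),
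\[
x_i+(1-\theta)z_i-x(\theta s_i)=(x_i+z_i-\bar x)+\theta s_i\big(w_i-v(\theta s_i)\big)=o(s_i).
\]
So the left-hand side of \eqref{T2} is $o(s_i)$, and the claim follows.

\emph{Step 2: An accepted step size reduces $\mu_i$, up to a vanishing error.}
Fix $M>0$. Let $I_M$ be the set of all $i$ for which (S1) and (S2) succeed and $\|w_i\|\le M$. For $i\in I_M$, let $\mu_i^+$ be the value of $\mu_{i+1}$ for the pair proposed in (S3), whether or not \eqref{T3} holds. We claim that
\begin{equation}\label{rec}
\mu_i^+\le q\mu_i+o(1)\qquad\text{as }I_M\ni i\to\infty .
\end{equation}

Let $i\in I_M$ be large. By \eqref{T1}, we have $w_i\in V_M$ and
\[
\|G_R(x_i)w_i-e\|\le\eta+\rho_i(\|e\|+\eta)\le2\eta .
\]
Lemma \ref{lem:inv} and \eqref{newton} show that $a_i$ and $\mu_i$ are bounded along $I_M$ and that $a_i-w_i\to0$. Put
\[
s_i':=\theta_is_i,\qquad a_i':=\frac{x_i+(1-\theta_i)z_i-\bar x}{s_i'}=w_i+\frac{a_i-w_i}{\theta_i}.
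\]
By \eqref{T2}, Lemma \ref{lem:cert} applies with $z=x_i+z_i$, $v=w_i$, and $s=s_i'$. So $a_i'\in D_{M'}$, with $M'$ independent of $i$. The proposed point is $\bar x+s_i'F_{s_i'}(a_i')$, and \eqref{contr} gives
\[
\mu_i^+\le q\|a_i'-v(s_i')\|_{v(s_i')} .
\]

The $\theta_i$ are negative powers of two. Every subsequence therefore has a further subsequence on which $\theta_i$ tends to zero or is constant. In the first case, \eqref{apost} and \eqref{T2} give $\|a_i'-v(s_i')\|\le A\eta\theta_i\to0$, so $\mu_i^+\to0$. In the second case, $a_i'-a_i\to0$, and $v(s_i')-v(s_i)\to0$ by Lemma \ref{lem:key}\,ii). Lemma \ref{lem:norm}\,iv) then gives $\|a_i'-v(s_i')\|_{v(s_i')}\le\mu_i+o(1)$. This proves \eqref{rec}.

\emph{Step 3: There are finitely many restarts.}
Suppose not, so that $m\to\infty$. Consider a restart in a late iteration $i$. By \eqref{ysmall}, $a:=(y_i-\bar x)/\sigma_i$ satisfies $\|a\|\le b$. Let $M:=\kappa+A(b+\kappa)$. By induction on $n$, \eqref{contr} shows that $F_{\sigma_i}^n(a)\in D_M$ and
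\[
\|F_{\sigma_i}^n(a)-v(\sigma_i)\|\le\varepsilon^{-1}q^n\|a-v(\sigma_i)\|_{v(\sigma_i)}\le Aq^n(b+\kappa)\qquad\forall n\ge0 .
\]
The point computed in (S4) is $\bar x+\sigma_iF_{\sigma_i}^m(a)$. Its distance from $y_i$ is $O(\sigma_i)$, so it satisfies \eqref{T3}. Hence $\mu_{i+1}\to0$ along the restarts.

In particular, there are arbitrarily late iterations $i$ that begin with $m\ge\kappa+1$ and $\mu_i\le\delta:=\delta(1/2)$. Consider any sufficiently late iteration with these two properties. By Step 1, (S1) succeeds, (S2) succeeds at $\theta=1/2$ at the latest, and $i\in I_{\kappa+1}$. By \eqref{rec}, $\mu_i^+\le\delta$. The proposed point thus has distance at most $(\kappa+\delta/\varepsilon)s_i'\le\sqrt{s_i'}$ from $\bar x$, and \eqref{ysmall} shows that \eqref{T3} holds. So there is no restart, and $\mu_{i+1}\le\delta$. By induction, no further restart occurs, a contradiction.

\emph{Step 4: Rate and cost.}
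Let $M$ be the final value of $m$. All large $i$ belong to $I_M$ and satisfy $\mu_{i+1}=\mu_i^+$. Hence \eqref{rec} gives $\mu_i\to0$. Fix $j\ge1$. By Step 1, each of $2^{-1},\dots,2^{-j}$ satisfies \eqref{T2} for all large $i$. Thus $\theta_i\le\max(\theta_{i-1}/2,2^{-j})$ for all large $i$. As $j$ is arbitrary, $\theta_i\to0$.

Step 1 also shows that $\|G_R(x_i)^{-1}\|\le A$ for large $i$ and that $R(x_i)/s_i\to e$. The latter implies $s_i\|e\|\le2\|R(x_i)\|$ for large $i$; for $e=0$ this is trivial. With \eqref{newton}, we obtain
\[
\|x_{i+1}-\bar x\|\le(\gamma+C)\big(\theta_i\|x_i-\bar x\|+\|x_i+z_i-\bar x\|\big)+2\theta_i\|R(x_i)\|\le o(1)\|x_i-\bar x\| .
\]
For large $i$, Newton differentiability and the bound on the inverse give
\[
(2A)^{-1}\|x_i-\bar x\|\le\|R(x_i)\|\le(1+\gamma+C)\|x_i-\bar x\| .
\]
So the residues converge $q$-superlinearly as well.

Finally, an iteration without restart tests $2+\log_2(\theta_i/\theta_{i-1})$ step sizes. A restart sets $\theta$ to one, as does the initialization. Summed over the next $n$ iterations, these numbers therefore add up to at most $2n$. Each test costs one evaluation of $H$, and (S3) reuses the last one. The only other evaluations are those at $x_i$ and $x_i+z_i$.
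\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AGN} M.~Akian, S.~Gaubert, R.~Nussbaum, Uniqueness of the fixed point of nonexpansive semidifferentiable maps, arXiv:1201.1536.
\bibitem{AG} E.~L.~Allgower, K.~Georg, \emph{Numerical Continuation Methods}, Springer, 1990.
\bibitem{ACHP} A.~Alphonse, C.~Christof, M.~Hinterm\"uller, I.~P.~A.~Papadopoulos, A globalized inexact semismooth Newton method for nonsmooth fixed-point equations involving variational inequalities, arXiv:2409.19637.
\bibitem{ADS} A.~Alphonse, P.~Dvurechensky, C.~Sirotenko, Skip the Hessian, keep the rates: globalized semismooth Newton with lazy Hessian updates, arXiv:2602.08069.
\bibitem{AHR} A.~Alphonse, M.~Hinterm\"uller, C.~N.~Rautenberg, Directional differentiability for elliptic quasi-variational inequalities of obstacle type, arXiv:1802.03564.
\bibitem{AHR2} A.~Alphonse, M.~Hinterm\"uller, C.~N.~Rautenberg, Optimal control and directional differentiability for elliptic quasi-variational inequalities, arXiv:2008.13586.
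\bibitem{AHRW} A.~Alphonse, M.~Hinterm\"uller, C.~N.~Rautenberg, G.~Wachsmuth, Minimal and maximal solution maps of elliptic QVIs of obstacle type: Lipschitz stability, differentiability and optimal control, arXiv:2312.13879.
\bibitem{ACK} W.~Arendt, P.~R.~Chernoff, T.~Kato, A generalization of dissipativity and positive semigroups, \emph{J. Operator Theory} 8 (1982).
\bibitem{BP} A.~Berman, R.~J.~Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}, SIAM, 1994.
\bibitem{CW1} C.~Christof, G.~Wachsmuth, Lipschitz stability and Hadamard directional differentiability for elliptic and parabolic obstacle-type quasi-variational inequalities, arXiv:2105.05895.
\bibitem{CW2} C.~Christof, G.~Wachsmuth, Energy space Newton differentiability for solution maps of unilateral and bilateral obstacle problems, arXiv:2308.15289.
\bibitem{EKL} J.~Esparza, S.~Kiefer, M.~Luttenberger, Computing the least fixed point of positive polynomial systems, arXiv:1001.0340.
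\bibitem{OR} J.~M.~Ortega, W.~C.~Rheinboldt, \emph{Iterative Solution of Nonlinear Equations in Several Variables}, Academic Press, 1970.
\bibitem{ST} K.~Sikorski, G.~M.~Trojan, Asymptotic near optimality of the bisection method, \emph{Numer. Math.} 57 (1990).
\bibitem{Str} M.~Struwe, The existence of surfaces of constant mean curvature with free boundaries, \emph{Acta Math.} 160 (1988).
\bibitem{TP} A.~Themelis, P.~Patrinos, SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators, arXiv:1609.06955.
\bibitem{W} D.~Wachsmuth, A globalized inexact semismooth Newton method for strongly convex optimal control problems, \emph{J. Nonsmooth Anal. Optim.} 6 (2026), 15574.
\end{thebibliography}

\end{document}
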